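# Bold Play in the Dynamic Colonel Blotto Gladiator Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two teams of gladiators fight a sequence of duels until one team is eliminated. Before each duel the coaches decide how much of their remaining strength to give to the next fighter, and only the loser's strength is destroyed. We prove that if the odds in a duel are a ratio of continuous superadditive functions of the two strengths, then in every position it is optimal for one of the coaches to stake everything. For odds proportional to strength, an exact threshold tells which coach. In that case, as both teams grow, a team of total strength $x$ beats one of total strength $y\ge x$ with probability tending to $\frac12e^{1-y/x}$. For odds proportional to the $\gamma$-th power of strength, we give the value in closed form for all team sizes when $\gamma\ge2\log_2\frac{1+\sqrt5}2$. When $\gamma<1$, the total strengths are fixed and the teams are large, the value is asymptotically a normal, Huber or asymmetric Laplace distribution function, according as $\gamma<\frac12$, $\gamma=\frac12$ or $\gamma>\frac12$.

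*OR/MS subject classification:* Primary: games/group decisions–stochastic; secondary: probability–stochastic model applications.

## 1 Introduction

In the Colonel Blotto game of Borel (1921) and Gross and Wagner (1950), two commanders divide fixed resources among several battles before any battle is fought. Roberson (2006) analyzed the version in which the larger force always wins, and Friedman (1958) the version in which the odds equal the ratio of the forces. The contest success functions $a^\gamma/(a^\gamma+b^\gamma)$ of Tullock (1980) connect the two.

Several authors have asked what changes when the commanders can react to earlier battles. Often very little does. Klumpp, Konrad and Solomon (2019) showed that an even split remains the equilibrium of a sequential majority contest for a large class of success functions. Anbarci, Cingiz and Ismail (2022) obtained proportional allocation when the prizes add up. In these models the winner and the loser of a battle both use up what they commit. Sela and Erez (2013) and Konrad (2018) allow resources to carry over between battles.

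In the gladiator model of Kaminsky, Luks and Nelson (1984), the loser of a duel dies and the winner keeps his strength. Rinott, Scarsini and Yu (2012) solved the game in which the coaches allocate strength once, at the start, and $\gamma=1$. The stronger team divides its strength evenly, and the weaker team divides it evenly over a subset of its members. Their Remark 4.2 notes that this solution breaks down if allocations can be revised during play, and their Section 7 leaves other finite positive exponents open.

This paper treats the game with revisable allocations. Our main results are the following.

(i) If the force of a gladiator is a superadditive function of his strength, which includes every $\gamma\ge1$, then in every position it is optimal for one of the coaches to put all remaining strength into the next gladiator. This fails for every $\gamma<1$.

(ii) For $\gamma\ge1$ and teams of equal size, the weaker team must do so, however small its deficit. For $\gamma=1$ and teams of any sizes, we give an exact threshold.

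(iii) For $\gamma=1$ the value converges to an elementary function as the teams grow, and a simple rule is asymptotically optimal.

(iv) For $\gamma>1$ the value converges too. For $\gamma\ge1.388\ldots$ it has a closed form for all team sizes.

(v) For every $\gamma<1$ we find the asymptotic value for large teams with fixed total strengths. It changes form at $\gamma=1/2$.

Bold play goes back to Dubins and Savage (1965). Secchi (1997) and Pontiggia (2005) studied it in two-person red-and-black, where money passes from the loser to the winner and the state is one-dimensional. Here the stakes are destroyed and the state has four coordinates. The arguments by which we verify explicit strategies belong to the same tradition; see Storopoli (2026) for recent one-player examples. Result (i) is proved differently, without a formula for the value. It compares the two orders in which the teams can each lose one gladiator.

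Section 2 describes the model and Section 3 states the main results. Section 4 states the inequalities on which they rest. Section 5 contains the proofs, and Section 6 contains comments and open problems.

## 2 The model

In *position* $(m,n,x,y)$, team $A$ has $m\ge1$ gladiators and total strength $x>0$, and team $B$ has $n\ge1$ gladiators and total strength $y>0$. The coaches observe the position and simultaneously choose *stakes* $a\in(0,x]$ and $b\in(0,y]$, the strengths of the next two fighters. A team's last gladiator receives all its remaining strength. We call the stake $a=x$ *bold* and the stake $a=x/m$ an *equal share*, and likewise for $B$.

Team $A$ wins the duel with probability
$$\frac{f(a)}{f(a)+g(b)},$$
where $f$ and $g$ are continuous, strictly increasing and vanish at $0$. We call $f(a)$ and $g(b)$ the *forces* of the fighters. The game *with exponent* $\gamma$ is the case $f(a)=g(a)=a^\gamma$. There, only the ratio of the strengths matters.

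The loser dies and his stake is lost. The winner's stake may be reallocated. The next position is therefore $(m,n-1,x,y-b)$ or $(m-1,n,x-a,y)$. A team with no strength left has lost. Team $A$ maximizes its probability of victory and team $B$ minimizes it.

Write $V=V_{m,n}(x,y)$ for the value, and put
$$V^-(a)=V_{m-1,n}(x-a,y),\qquad V^+(b)=V_{m,n-1}(x,y-b),$$
with $V^-(x)=0$ and $V^+(y)=1$. The payoff from the stakes $(a,b)$ is
$$K(a,b)=\frac{f(a)V^+(b)+g(b)V^-(a)}{f(a)+g(b)}.$$
For all real $v$ and $\lambda$,
$$\big(f(a)+g(b)\big)\big(K(a,b)-v\big)=f(a)\big[V^+(b)-v-\lambda g(b)\big]-g(b)\big[v-V^-(a)-\lambda f(a)\big].\tag{2.1}$$
The same identity shows that any quantity which rises by at least $\lambda g(b)$ when $A$ wins, and falls by at most $\lambda f(a)$ when $A$ loses, does not decrease in expectation.

**Proposition 2.1.** *The game has a value in pure strategies, and $V=\sup_a\inf_bK=\inf_b\sup_aK$.*

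A stake $a$ is *optimal* if $K(a,b)\ge V$ for all $b$, and similarly for $B$. The value is nondecreasing in $m$ and nonincreasing in $n$, because a coach need not use every gladiator.

## 3 Main results

At a given position define
$$\pi=\frac{f(x)}{f(x)+g(y)},\qquad L=\inf_bK(x,b),\qquad U=\sup_aK(a,y).$$
Thus $\pi$ is the payoff when both coaches are bold. A bold stake guarantees $L$ to team $A$, and a bold stake by $B$ holds $A$ to $U$. Both $\pi$ and $V$ lie in $[L,U]$.

A function $f$ is *superadditive* if $f(a)+f(a')\le f(a+a')$ for all $a,a'\ge0$.

**Theorem 3.1.** *Let $f$ and $g$ be superadditive. At every position the following hold.*

(a) *Both coaches have optimal stakes. Hence the game has a subgame perfect equilibrium in pure strategies.*

(b) *At least one of $L$ and $U$ equals $\pi$, and $V=L+U-\pi$.*

(c) *If $V\le\pi$, the bold stake is optimal for $A$. If $V<\pi$, it is the only optimal stake for $A$. The same holds for $B$ with the inequalities reversed.*

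**Theorem 3.2.** *Let $\gamma\ge1$ and $m,n\ge2$.*

(a) *There is $t>0$ such that the bold stake is the only optimal stake for $A$ when $x/y<t$, and the only optimal stake for $B$ when $x/y>t$. When $x/y=t$ it is optimal for both.*

(b) *If $m=n$, one can take $t=1$.*

(c) *If $\gamma=1$, one can take*
$$t=\frac{1-w}{w},\qquad w=V_{m-1,n-1}(1,1).$$
*This number lies between $(n-1)/n$ and $m/(m-1)$.*

The threshold in (c) is the odds against $A$ in the game with equal strengths and one gladiator fewer on each side. For example, $V_{2,1}(1,1)=5/9$. So when three gladiators face two, $A$ stakes everything if $x/y<4/5$, and $B$ does so if $x/y>4/5$.

**Theorem 3.3.** *Let $\gamma=1$. Suppose that at every position $A$ stakes an equal share if $x-x/m\ge y$, and is bold otherwise. Against any strategy of $B$, team $A$ then wins with probability at least*
$$\frac m{2m+1}\,e^{1-y/x}\quad\text{if }x\le y,\qquad\qquad 1-\frac e2\Big(1+\frac x{my}\Big)^{1-m}\quad\text{if }x\ge y.$$
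*Consequently, uniformly in $x\le y$,*
$$V_{m,n}(x,y)=\frac12\,e^{1-y/x}+O\Big(\frac1m+\frac1n\Big).$$

**Theorem 3.4.** *Let $\gamma>1$, and put $\gamma_0=2\log_2\frac{1+\sqrt5}2=1.388\ldots$*

(a) *As $\min(m,n)\to\infty$, $V_{m,n}(x,y)$ converges uniformly in $x$ and $y$.*

(b) *The formula*
$$V_{m,n}(x,y)=\min_{1\le k\le n}\Big(1+\Big(\frac y{kx}\Big)^\gamma\Big)^{-k}$$
*holds for all $m,n$ and all $x\le y$ if and only if $\gamma\ge\gamma_0$.*

For $\gamma<1$, dividing strength increases total force, so the sizes of the teams matter even when they are large. Define the *lead* $D$ of team $A$, and a scale $\sigma$, by
$$D=m^{1-\gamma}x^\gamma-n^{1-\gamma}y^\gamma,\qquad\sigma^2=m^{1-2\gamma}x^{2\gamma}+n^{1-2\gamma}y^{2\gamma}.$$

**Theorem 3.5.** *Fix $0<\gamma<1$ and $x,y>0$, and let $\min(m,n)\to\infty$.*

(a) *If $\gamma<1/2$, then $V_{m,n}(x,y)-\Phi(D/\sigma)\to0$, where $\Phi$ is the standard normal distribution function.*

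(b) *If $\gamma=1/2$, then $V_{m,n}(x,y)-H(D)\to0$, where $H$ is the distribution function with density proportional to*
$$\exp\Big(-\int_0^z\operatorname{median}\Big\{-\frac1{\sqrt x},\ \frac r{x+y},\ \frac1{\sqrt y}\Big\}\,dr\Big).$$

(c) *If $\gamma>1/2$, then $V_{m,n}(x,y)-\mathbb P(y^\gamma Y-x^\gamma X<D)\to0$, where $X$ and $Y$ are independent standard exponential variables.*

The density in (b) is Gaussian in the middle and has exponential tails. It is an asymmetric form of the least favorable density of Huber (1964). In (b) and (c), the exponential tails correspond to bold play by the trailing team.

## 4 Probability inequalities

The first inequality says that each unit of force lost costs a team at least $\lambda$ in winning probability, with the same explicit $\lambda$ for both teams.

**Proposition 4.1.** *Let $f$ and $g$ be superadditive, and put*
$$\lambda=\min\Big\{\frac V{f(x)},\ \frac{1-V}{g(y)}\Big\}.$$
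*Then all admissible stakes satisfy*
$$V-V^-(a)\ge\lambda f(a),\qquad V^+(b)-V\ge\lambda g(b).\tag{4.1}$$
*Each inequality is an equality for some stake, and the stakes giving equality are exactly the optimal ones.*

We call $\lambda$ the *price* at the position. The next inequality locates the threshold in Theorem 3.2(c).

**Proposition 4.2.** *If $\gamma=1$ and $n\ge2$, then $V_{m,n}(x,y)\le\dfrac xy\,V_{m,n-1}(1,1)$.*

The last one shows that a large lead is safe when $\gamma<1$.

**Proposition 4.3.** *For $0<\gamma<1$ there is $C=C(\gamma)$ such that, at every position,*
$$1-V\le\exp\Big(1-\frac D{C(y^\gamma+\sigma)}\Big).$$

## 5 Proofs of the main results

We first prove that the value exists, and then establish Theorem 3.1 together with Proposition 4.1. The threshold results follow. The last three subsections treat $\gamma=1$, $\gamma>1$ and $\gamma<1$.

### 5.1 The value and bold play

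*Proof of Proposition 2.1.* We use induction on $m+n$, and prove also that $V^-(a)\le V\le V^+(b)$. If $a<x$ and $b<y$, the induction hypothesis gives
$$V^-(a)\le V_{m-1,n-1}(x-a,y-b)\le V^+(b).$$
The inequality $V^-(a)\le V^+(b)$ is trivial if either stake is bold. Hence
$$\sup V^-\le\underline v:=\sup_a\inf_bK\le\overline v:=\inf_b\sup_aK\le\inf V^+.$$
For $v\in[\underline v,\overline v]$ define the finite numbers
$$p(v)=\inf_a\frac{v-V^-(a)}{f(a)},\qquad q(v)=\inf_b\frac{V^+(b)-v}{g(b)}.$$
If $\underline v<v<v'<\overline v$, then (2.1) gives $q(v)\le p(v)$ and $p(v')\le q(v')$. This is impossible, since $q$ is nonincreasing and $p(v')\ge p(v)+(v'-v)/f(x)$. So $\underline v=\overline v$, and each coach can guarantee this number to within any $\varepsilon>0$. ∎

*Proof of Theorem 3.1 and Proposition 4.1.* We use induction on $m+n$. We add to the hypothesis that $0<V<1$, and that $V_{m,n}$ is continuous on $[0,\infty)^2\setminus\{(0,0)\}$ when it is given the value $0$ for $x=0$ and $1$ for $y=0$. Write $F=f(x)$ and $G=g(y)$.

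*Step 1: $L$ and $U$ are attained.* Consider $L$; we may assume $n\ge2$. The function $K(x,\cdot)$ extends continuously to $b=0$, with value $V_{m,n-1}(x,y)$. Let $b'>0$ be optimal for $B$ at $(m,n-1,x,y)$. An extra gladiator cannot hurt $B$, so $K(x,b')\le V_{m,n-1}(x,y)$. The minimum over $[0,y]$ is therefore attained at a positive stake, and $L>0$. By symmetry, $U$ is attained and $U<1$.

*Step 2: the case $L<\pi$.* Let $b$ attain $L$, so that $b<y$. Put $\beta=g(b)$ and $\lambda=L/F$. Then
$$V^+(b)=\lambda(F+\beta),\qquad\lambda(F+G)<1.$$
We claim that every admissible $a<x$, with $\alpha=f(a)$, satisfies
$$V^-(a)<\lambda(F-\alpha).\tag{5.1}$$
To prove this we estimate $W=V_{m-1,n-1}(x-a,y-b)$ in two ways.

First let $B$ lose $b$. At $(m,n-1,x,y-b)$ the price exceeds $\lambda$. Indeed $V^+(b)>\lambda F$, and superadditivity gives
$$1-V^+(b)>\lambda(G-\beta)\ge\lambda g(y-b).$$
Applying (4.1) at that position to the stake $a$, we get
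$$W<V^+(b)-\lambda\alpha=\lambda(F-\alpha+\beta).\tag{5.2}$$

Now let $A$ lose $a$ first, and suppose that (5.1) fails. Let $\lambda'$ be the price at $(m-1,n,x-a,y)$. By (4.1), $W\ge V^-(a)+\lambda'\beta$. If $\lambda'=V^-(a)/f(x-a)$, then $\lambda'\ge\lambda$, because $f(x-a)\le F-\alpha$. This contradicts (5.2). Otherwise $\lambda'=(1-V^-(a))/G$. Since $\beta\le G$, the map $v\mapsto v+\beta(1-v)/G$ is nondecreasing, so
$$W\ge\lambda(F-\alpha)+\beta\,\frac{1-\lambda(F-\alpha)}G>\lambda(F-\alpha+\beta).$$
This again contradicts (5.2), and (5.1) follows.

Take $v=L$ and this $\lambda$ in (2.1). By the definition of $L$, the first bracket is nonnegative for every stake of $B$ and vanishes at $b$. By (5.1), the second bracket is nonnegative and vanishes only at $a=x$. Hence $V=L$, and the optimal stakes are exactly the zeros of the brackets. Since $V<\pi$, the number $\lambda=V/F$ is the price, and (4.1) holds.

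Finally, (5.1) gives $V^-(a)\le(F-\alpha)/(F+G)$, which is equivalent to $K(a,y)\le\pi$. So $U=\pi$.

*Step 3: the other cases.* The case $U>\pi$ is symmetric. If $L=U=\pi$, take $v=\pi$ and $\lambda=1/(F+G)$ in (2.1). Both brackets vanish at the bold stakes. The equalities $L=\pi$ and $U=\pi$ then say that both brackets are always nonnegative. Thus $V=\pi$, and the assertions follow as before.

*Step 4: continuity.* Writing $b=ry$ with $r\in[0,1]$ shows that $L$ is continuous for $x>0$, $y\ge0$. The bounds $0\le L\le\pi$ give continuity at $x=0$. The same argument applies to $U$, and hence $V=L+U-\pi$ is continuous. ∎

### 5.2 The threshold

Write $\operatorname{odds}(p)=p/(1-p)$.

**Lemma 5.1.** *Let $\gamma\ge1$.*

(a) *For $\theta\ge1$, $\operatorname{odds}V_{m,n}(\theta x,y)\ge\theta^\gamma\operatorname{odds}V_{m,n}(x,y)$.*

(b) *If $V=\pi$ when $x/y=t$, then $t$ has the properties in Theorem 3.2(a).*

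*Proof.* (a) We use induction on $m+n$. With $r=(a/y)^\gamma$,
$$\operatorname{odds}K(a,y)=r+\operatorname{odds}V^-(a)+r\operatorname{odds}V^-(a).\tag{5.3}$$
Multiplying $x$ and $a$ by $\theta>1$ multiplies (5.3) by at least $\theta^\gamma$, and by strictly more if $a<x$. This proves the inequality for $U$. Exchanging the teams and rescaling proves it for $L$. By Theorem 3.1(b),
$$\operatorname{odds}V=\frac{\operatorname{odds}L\cdot\operatorname{odds}U}{(x/y)^\gamma},$$
so it holds for $V$.

(b) Suppose that $x/y<t$ and some $a<x$ is optimal. Theorem 3.1(c) gives $K(a,y)\ge V\ge\pi$. Multiply $x$ and $a$ by $\theta=ty/x$. The strict inequality noted after (5.3) gives $U>\pi$, and hence $V>\pi$, at the ratio $t$. This is a contradiction. The assertion for $x/y>t$ is symmetric, and the one for $x/y=t$ is Theorem 3.1(c). ∎

*Proof of Proposition 4.2.* Put $\varphi_{m,n}(t)=V_{m,n}(t,1)/t$. We start with an observation. Suppose that $V>\pi$ at $(m,n,t,1)$, and let $t-r$ be an optimal stake for $A$. The price is $\lambda=1-V<V/t$, so
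$$V_{m-1,n}(r,1)=V-\lambda(t-r)>rV/t.\tag{5.4}$$
In particular $r>0$, $m\ge2$ and $\varphi_{m-1,n}(r)>\varphi_{m,n}(t)$.

We next show, by induction on $m+n$, that $\varphi_{m,n}$ is nonincreasing on $[1,\infty)$. Let $1\le t_0<t$, and write $V=V_{m,n}(t,1)$ and $V_0=V_{m,n}(t_0,1)$. We must show that $V/t\le V_0/t_0$.

*Case 1: $V>\pi$ at the ratio $t$.* Take $r$ and $\lambda$ as in (5.4). If $r\ge t_0$, then
$$\varphi_{m,n}(t_0)\ge\varphi_{m-1,n}(t_0)\ge\varphi_{m-1,n}(r)>\varphi_{m,n}(t).$$
If $r<t_0$, suppose that $V_0/t_0<V/t$, and let $\lambda_0$ be the price at $(m,n,t_0,1)$. By (4.1),
$$V_0\ge V_{m-1,n}(r,1)+\lambda_0(t_0-r).$$
If $\lambda_0=V_0/t_0$, this and (5.4) give $rV_0/t_0>rV/t$. Otherwise $\lambda_0=1-V_0>\lambda$, and they give $V_0\ge V-\lambda(t-t_0)>t_0V/t$. Both conclusions contradict the supposition.

*Case 2: $V\le\pi$ at the ratio $t$.* Rescale the two pairs of strengths to $(1,y)$ and $(1,z)$, where $y=1/t<z=1/t_0\le1$. We need $yV\le zV_0$. Let $z-r$ be optimal for $B$ at $(m,n,1,z)$. Testing it against the bold stake gives
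$$V_{m,n-1}(1,r)\le(1+z-r)V_0.$$
If $r<y$, the stake $y-r$ is admissible at $(m,n,1,y)$, where $V=L$. Therefore
$$V\le\frac{1+z-r}{1+y-r}\,V_0\le\frac zy\,V_0.$$
If $r\ge y$, then $n\ge2$, and the induction hypothesis gives
$$yV\le yV_{m,n-1}(1,y)\le rV_{m,n-1}(1,r)\le r(1+z-r)V_0\le zV_0.$$
The last step uses $(z-r)(1-r)\ge0$.

It remains to prove $\varphi_{m,n}(t)\le V_{m,n-1}(1,1)$, which we do by induction on $m$. If $t\ge1$, then $\varphi_{m,n}(t)\le V_{m,n}(1,1)\le V_{m,n-1}(1,1)$. If $t<1$ and $V\le\pi$, then
$$V=L\le K(t,1-t)=t\,V_{m,n-1}(1,1).$$
If $V>\pi$, then (5.4) and the induction hypothesis give $\varphi_{m,n}(t)<V_{m-1,n-1}(1,1)\le V_{m,n-1}(1,1)$. ∎

*Proof of Theorem 3.2.* By Lemma 5.1(b), it suffices in each case to find a ratio at which $V=\pi$.

(a) At $(m,n,1,s)$ we have $L\le V_{m,n-1}(2/s,1)/(1+(s/2)^\gamma)$, which is $o(\pi)$ as $s\to\infty$. So $V<\pi$ for small $x/y$. By symmetry $V>\pi$ for large $x/y$, and continuity gives the required ratio.

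(b) If $m=n$ and $x=y$, then $V=1/2=\pi$.

(c) Take $x=1-w$ and $y=w$, so that $\pi=x$. Proposition 4.2 gives $V^-(a)\le w(x-a)/y=x-a$. Hence
$$K(a,y)\le\frac{a+y(x-a)}{a+y}=x,$$
and $U=\pi$. Exchanging the teams replaces $w$ by $1-w$ and gives $L=\pi$. Thus $V=\pi$. The bounds on $t$ follow from
$$\frac{m-1}{2m-1}\le w\le\frac n{2n-1},$$
which is the first bound of Theorem 3.3 applied to each team. That theorem is proved independently below. ∎

### 5.3 The case $\gamma=1$

*Proof of Theorem 3.3.* Under the stated rule the size of an equal share never changes. Take it as the unit of strength. Then $x=m$ throughout, and $A$ stakes $1$ if $y\le m-1$ and $m$ otherwise. Define
$$\psi_m(y)=\begin{cases}1-\dfrac y{2m-1},&0\le y\le m-1,\\[2mm]\dfrac m{2m-1}\,e^{(m-1-y)/m},&y\ge m-1.\end{cases}$$
This function is convex and continuously differentiable, and $\psi_m(0)=1$. Since $\log\frac{2m+1}{2m-1}\ge\frac1m$, we have $\psi_m(m)\ge m/(2m+1)$. The tangent at $y=m$ then gives
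$$\psi_m(y)\ge\frac{2m-y}{2m+1},\qquad0\le y\le2m.\tag{5.5}$$

We claim that $\psi_m(y)$, taken to be $0$ once $A$ is eliminated, is a submartingale. Put $\lambda=-\psi_m'(y)$. By convexity, a win against the stake $b$ raises it by at least $\lambda b$. If $y>m-1$, a loss lowers it by $\psi_m(y)=\lambda m$. If $y\le m-1$, then $\lambda=1/(2m-1)$, and (5.5) gives $\psi_{m-1}(y)\ge\psi_m(y)-\lambda$. The claim follows from (2.1).

Thus $A$ wins with probability at least $\psi_m(y)$. For $y\ge m$ this equals $\psi_m(m)e^{1-y/m}$, which proves the first bound.

For the second bound, we show by induction on $m+n$ that for $y\le m$ team $A$ loses with probability at most
$$\zeta_m(y)=\frac e2\Big(\frac y{1+y}\Big)^{m-1}.$$
The function $\zeta_m(y)/y$ increases for $y\le m-2$ and decreases afterwards. So for $m-2<y\le m$,
$$\frac{\zeta_m(y)}y\ge\frac{\zeta_m(m)}m\ge\frac{m+1}{2m^2}\ge\frac1{2m-1}\ge\frac{1-\psi_m(y)}y,$$
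and the bound is already known. For $y\le m-2$ team $A$ stakes $1$. Against the stake $b$, its probability of defeat is at most
$$\frac{\zeta_m(y-b)+b\,\zeta_{m-1}(y)}{1+b}\le\zeta_m(y)\,\frac{(1-b/y)+b(1+1/y)}{1+b}=\zeta_m(y).$$

Applying the first bound to $A$ and the second to $B$ gives, for $s=y/x\ge1$,
$$\frac m{2m+1}\,e^{1-s}\le V_{m,n}(x,y)\le\frac e2\Big(1+\frac sn\Big)^{1-n}.$$
For $n\ge3$ we have $(1+s/n)^{n-1}\ge s^2/9$, and therefore
$$\Big(1+\frac sn\Big)^{1-n}-e^{-s}\le\Big(1+\frac sn\Big)^{1-n}\,\frac{s+s^2/2}n\le\frac{14}n.$$
This proves the uniform estimate. ∎

### 5.4 The case $\gamma>1$

*Proof of Theorem 3.4.* (a) If $A$ is always bold, it beats successive stakes $b_j$ with probability $\prod_j(1+(b_j/x)^\gamma)^{-1}\ge e^{-(y/x)^\gamma}$. Together with the same bound for $B$, this gives
$$e^{-(y/x)^\gamma}\le V\le1-e^{-(x/y)^\gamma}.\tag{5.6}$$
Fix $R>1$. When $x/y\notin[1/R,R]$, the values for any two pairs of team sizes thus differ by at most $R^{-\gamma}$.

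Let $a=rx$ be an optimal stake. Proposition 4.1 gives $V-V^-(a)\le r^\gamma V$. Monotonicity in $m$ and Lemma 5.1(a) give $\operatorname{odds}V^-(a)\le(1-r)\operatorname{odds}V$, and so $V-V^-(a)\ge rV(1-V)$. Hence $r^{\gamma-1}\ge1-V$. By (5.6) and symmetry, while $x/y\in[1/R,R]$ every optimal stake is at least a fraction $c(R,\gamma)>0$ of the team's strength.

Now let $m,n,m',n'>N$. Let $A$ use optimal stakes from the game with initial sizes $(m,n)$, and let $B$ use optimal stakes from the game with initial sizes $(m',n')$. Stop when a team is eliminated, the ratio leaves $[1/R,R]$, or $N$ duels have been fought. Along this play the value of the first game is a submartingale, and that of the second is a supermartingale. Hence
$$V_{m,n}(x,y)-V_{m',n'}(x,y)\le R^{-\gamma}+\mathbb P(\text{play lasts }N\text{ duels}).$$
Team $A$ wins each duel with probability bounded below, and a bounded number of consecutive wins stops the play. Both bounds depend only on $R$ and $\gamma$. The last probability therefore tends to $0$ uniformly as $N\to\infty$. Since $R$ is arbitrary, the values are uniformly Cauchy.

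(b) Let $P_n(s)$ be the maximum of $\prod_{j=1}^n(1+b_j^\gamma)$ over $b_j\ge0$ with $\sum b_j=s$. Consider two parts $p\le q$ with fixed sum. The derivative of $(1+p^\gamma)(1+q^\gamma)$ with respect to $(pq)^\gamma$ is
$$1-\frac{\gamma-1}{q-p}\int_p^qz^{-\gamma}\,dz.$$
This increases strictly with $p$, because $z^{-\gamma}$ is strictly convex. So the maximum can occur only at $p=0$ or $p=q$. Direct comparison shows that $p=q$ is strictly better when $p+q>\rho$ and strictly worse when $p+q<\rho$, where
$$\rho^\gamma=4^\gamma-2^{\gamma+1}.$$
It follows that $P_n(s)=\max_{k\le n}(1+(s/k)^\gamma)^k$, and that any maximizing $k\ge2$ satisfies $s/k\ge\rho/2$. In particular $P_n(s)=1+s^\gamma$ for $s\le\rho$.

With $z=2^\gamma$, the inequality $\rho^2\ge2$ reads $z(z-2)^2\ge1$, that is, $(z-1)(z^2-3z+1)\ge0$. It is therefore equivalent to $\gamma\ge\gamma_0$.

Suppose that $\rho^2\ge2$. We show by induction on $m+n$ that, at $(m,n,1,s)$,
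$$L=1/P_n(s),\qquad U=1-1/P_m(1/s).$$
By Theorem 3.1(b), these identities give $V\ge1/P_n(s)$, with equality for $s\ge1/\rho$ and in particular for $s\ge1$.

The identity for $L$ is trivial if $n=1$. If $n\ge2$, the induction hypothesis gives
$$K(1,b)\ge\frac1{(1+b^\gamma)P_{n-1}(s-b)}\ge\frac1{P_n(s)}.\tag{5.7}$$
Take $b=s/k$ for a maximizing $k$. Either $b=s$, or $s-b\ge\rho/2\ge1/\rho$. In both cases equality holds throughout (5.7). The identity for $U$ is symmetric.

Suppose instead that $\rho^2<2$. Take $m=n=2$ and $\max\{1,\rho\}<s<2/\rho$. Then (5.7) still holds, and its second inequality is strict unless $b=s/2$. At $b=s/2$ its first inequality is strict, because $V_{2,1}(1,s/2)=1-1/P_2(2/s)$ and $2/s>\rho$. Since $L$ is attained, $V\ge L>1/P_2(s)$. ∎

### 5.5 The case $\gamma<1$

Fix an initial position, and put
$$F=x^\gamma,\quad G=y^\gamma,\quad u=(x/m)^\gamma,\quad v=(y/n)^\gamma.$$
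Then $D=mu-nv$ and $\sigma^2=mu^2+nv^2$. Define
$$\chi(r)=1-\gamma+\gamma r^{1/\gamma}-r,\qquad r\ge0.$$
This function is nonnegative, vanishes only at $r=1$, and is asymptotic to $\gamma r^{1/\gamma}$ at infinity.

Suppose that $A$ has lost $i$ equal shares, and that $B$ has lost stakes with forces $\beta_1,\dots,\beta_k$. Put
$$M=\sum_j\beta_j-iu,\qquad\Omega=v\sum_j\chi(\beta_j/v).$$
The quantity $\Omega$ measures what $B$ has wasted by departing from its initial equal share. Denote quantities at the current position by primes. The weighted arithmetic–geometric mean inequality gives
$$(n-k)^{1-\gamma}(y')^\gamma\le v\big[(1-\gamma)(n-k)+\gamma ny'/y\big]=nv-\sum_j\beta_j-\Omega.$$
Therefore
$$D'\ge D+M+\Omega.\tag{5.8}$$

*Proof of Proposition 4.3.* Let $A$ always stake an equal share. Then $M$ is a martingale. Put $Q=iu^2+\sum\beta_j^2$, and choose $C\ge2$ such that $r\le C\chi(r)$ for $r\ge2$. Since $\beta_j\le G$, we have $Q\le4\sigma^2+CG\Omega$.

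Let $\theta=1/(C(G+\sigma))$. Then $\theta G\le1/2$ and $\theta^2Q\le1+\theta\Omega$. The standard inequality $e^{-z-z^2}\le1-z$, valid for $z\le1/2$, shows that $\exp(-\theta M-\theta^2Q)$ is a supermartingale. If $A$ is eliminated, then $D'\le0$, and (5.8) gives $-M\ge D+\Omega$. The supermartingale then ends at $e^{\theta D-1}$ or higher, and Markov's inequality completes the proof. ∎

*Proof of Theorem 3.5.* The three limit laws are continuous and are reflected when the teams are exchanged. It therefore suffices to prove the lower bounds.

If $\gamma<1/2$, rescale $x$ and $y$ by a common factor so that $\sigma=1$; then $F,G\to0$. If $\gamma\ge1/2$, leave them unchanged. In the three cases $\sigma$ tends to $\sigma_*=1$, $\sqrt{x+y}$ and $0$, respectively.

Passing to a subsequence, assume that $D\to d\in[-\infty,\infty]$. The case $d=-\infty$ is trivial, and $d=\infty$ follows from Proposition 4.3. So let $d$ be finite. We have $mu+nv\to\infty$; for $\gamma<1/2$ this follows from $mu+nv\ge\sigma\sqrt{\min(m,n)}$. Hence $mu/(nv)\to1$, and
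$$mu\to\infty,\qquad m\asymp n,\qquad u\asymp v=O(m^{-1/2}),\qquad mu(u+v)=\sigma^2+vD\to\sigma_*^2.\tag{5.9}$$

*Step 1: the strategy.* Fix $\varepsilon>0$ and put $\Gamma=\varepsilon+\lim G$. Let $z_0=-\infty$ if $\gamma<1/2$, and $z_0=-\sigma_*^2/F$ otherwise. Define
$$c(z)=\begin{cases}-1/F,&z\le z_0,\\ \min\{z/\sigma_*^2,\ 1/\Gamma\},&z>z_0,\end{cases}$$
where $z/0=\infty$ for $z>0$. Let $h$ be the distribution function with density proportional to $\exp(-\int_0^zc)$. As $\varepsilon\to0$, it converges uniformly to the distribution function in the theorem. It satisfies
$$h(z)=Fh'(z)\quad(z\le z_0),\qquad h(z+r)-h(z)\ge h'(z)\,\Gamma(1-e^{-r/\Gamma})\quad(r\ge0).\tag{5.10}$$
Moreover, uniformly for bounded $z$ and $r=O(u)$,
$$h(z+r)-h(z)=h'(z)\big(r-c(z)r^2/2\big)+o(1/m).\tag{5.11}$$
For $\gamma\le1/2$ this holds because $h$ is twice continuously differentiable. For $\gamma>1/2$ it holds because $h'$ is Lipschitz and $u^2=o(1/m)$.

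Let $\nu=\max\{\gamma,1/2\}$. During play put
$$p=1-i/m,\quad\kappa=p^\nu,\quad Z=D+M+\Omega/2-\varepsilon,\quad z=Z/\kappa,\quad\Psi=h(z).$$
When the game ends, set $\Psi=1$ if $A$ has won and $\Psi=0$ otherwise.

Team $A$ is bold when $z\le z_0$ and stakes an equal share otherwise. It follows this rule until the first time $\tau$ at which the game ends or one of the conditions
$$z\le-R,\qquad Z\ge R,\qquad\Omega\ge4R,\qquad p<\eta$$
holds. The constants $R$ and $\eta$ are chosen in Step 4. Before $\tau$, the quantities $z$, $M$, $\Omega$ and $1/\kappa$ are bounded. All estimates in Steps 2 and 3 are uniform over histories before $\tau$.

*Step 2: the remaining strength of $B$.* For each $\delta>0$ there is $C_\delta$ such that $|r^{1/\gamma}-r|\le\delta+C_\delta\chi(r)$ for all $r\ge0$. Summing over $r=\beta_j/v$ and dividing by $n$ gives
$$\Big|1-\frac{y'}y-\frac{\sum\beta_j}{nv}\Big|\le\delta+\frac{C_\delta\Omega}{nv}.$$
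Also $\sum\beta_j=iu+M=(1-p)nv+O(1)$. Hence
$$y'/y=p+o(1).\tag{5.12}$$
It follows that, for some fixed $q<1$ and all large teams, every force $\beta$ available to $B$ satisfies $\beta\le q\kappa\Gamma$. For $\gamma<1/2$ this follows already from $G\to0$.

*Step 3: one duel.* Put
$$\lambda=\frac{h'(z)}\kappa,\qquad\mu=\lambda\Big(1-\frac{vc(z)}{2\kappa}\Big).$$
We claim that a win against the force $\beta$ raises $\Psi$ by at least $\mu\beta-o(1/m)$, and that a loss with the force $\alpha$ lowers it by at most $\mu\alpha+o(1/m)$.

A win raises $Z$ by $\Delta=\beta+v\chi(\beta/v)/2$. If it ends the game, the gain in $\Psi$ is only larger. Fix $q'\in(q,1)$. Since $\chi(r)/r\to\infty$, there is $r_0$ such that $\beta>r_0v$ implies $\Delta\ge\beta|\log(1-q')|/q$. For such $\beta$, we use (5.10), the bound $\beta\le q\kappa\Gamma$ and concavity to see that the gain is at least
$$\lambda\kappa\Gamma\big(1-e^{-\Delta/(\kappa\Gamma)}\big)\ge\lambda\beta q'/q.$$
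This exceeds $\mu\beta$ for large teams.

For $\beta\le r_0v$, (5.11) shows that the gain minus $\mu\beta$ is at least
$$\lambda\Big[\frac v2\chi(\beta/v)-\frac{c(z)}{2\kappa}(\Delta^2-\beta v)\Big]+o(1/m).$$
The quantity $(\Delta^2-\beta v)/v^2$ is a continuous function of $\beta/v\in[0,r_0]$ which vanishes at $1$. For each $\delta>0$, its absolute value is thus at most $\delta+C'_\delta\chi(\beta/v)$. Since $v\to0$, the contribution of the second summand is absorbed by $v\chi(\beta/v)/2$. The first summand contributes $O(\delta/m)$, and $\delta$ is arbitrary. This proves the claim for a win.

A bold stake occurs only if $\gamma\ge1/2$ and $z\le z_0$, and its force is $\alpha=\kappa F$. By (5.10), losing it costs $h(z)=\lambda\alpha$. This is at most $\mu\alpha$, since $c(z)<0$.

Losing an equal share changes $z$ by $-u/\kappa+\nu z/(pm)+o(1/m)$. By (5.11) and (5.9), the cost minus $\mu u$ is
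$$\frac\lambda{2\kappa m}\Big[\sigma_*^2c(z)-\frac{2\nu\kappa^2}p\,z\Big]+o(1/m).$$
Here $z>z_0$. If $\gamma\le1/2$, the bracket equals $\sigma_*^2c(z)-z\le0$. If $\gamma>1/2$, then $\sigma_*=0$ and $z>0$, so the bracket is negative. The claim is proved.

There are at most $m+n=O(m)$ duels. By (2.1), against every strategy of $B$,
$$\mathbb E\,\Psi_\tau\ge h(D-\varepsilon)-o(1).\tag{5.13}$$

*Step 4: the position at time $\tau$.* We show that its value is at least $\Psi_\tau-\varepsilon$. This is clear if the game has ended. Otherwise (5.8) gives $D'\ge Z+\Omega/2+\varepsilon$. We also have
$$G'=(y'/y)^\gamma G,\qquad(\sigma')^2\le p\sigma^2+(y'/y)^{2\gamma}\max\{\sigma^2,G^2\}.\tag{5.14}$$
In particular $G'+\sigma'$ is bounded independently of $R$ and $\eta$. By Proposition 4.3 we can choose $R$ so large that $D'\ge R$ implies a value of at least $1-\varepsilon$, and also $h(-R)\le\varepsilon$.

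If $z\le-R$, then $\Psi_\tau\le\varepsilon$ and there is nothing to prove. Suppose that $z>-R$, so that $Z>-R$. If $Z\ge R$ or $\Omega\ge4R$, then $D'\ge R$ and we are done.

In the remaining case $p<\eta$, and $A$ has just lost an equal share. Then $Z\ge-R\sqrt\eta$. Applying (5.12) just before the last duel gives $y'/y\le2\eta$ for large teams. If $\eta$ is small enough, then $D'\ge\varepsilon/2$, and (5.14) makes $G'+\sigma'$ so small that Proposition 4.3 again gives a value of at least $1-\varepsilon$.

Let $A$ continue with a nearly optimal strategy after $\tau$. By (5.13),
$$\liminf V_{m,n}\ge h(d-\varepsilon)-\varepsilon.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## 6 Comments and extensions

The static and dynamic games differ sharply at $\gamma=1$. If $x<y\le nx/(n-1)$, the weaker team in the static game spreads its strength over all its members (Rinott, Scarsini and Yu 2012, Theorem 3.1(b)). In the dynamic game with $m=n$, it must put everything into its first fighter. If $y/x>3/2$ and $n$ is large, the weaker team starts with a single champion in both games. In the static game it wins with limiting probability $e^{-y/x}$. In the dynamic game the champion need only fight until the strengths are level. For large teams this multiplies the weaker team's chances by $e/2$, even though both coaches may reallocate.

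Theorem 3.1 does not extend to any exponent $\gamma<1$. The position $(2,2,1,1)$ has value $1/2$ by symmetry. Concavity of $\log(1+a^\gamma)$ gives $V_{2,1}(1,1/2)=3/4$. Hence
$$K(1,1/2)=\frac34\cdot\frac{2^\gamma}{2^\gamma+1}<\frac12,$$
and the bold stake is optimal for neither coach.

Steps 2 and 3 in the proof of Theorem 3.1 do not use divisibility of strength. Suppose that each team is a finite set of distinct gladiators and sends any nonempty group of survivors to each fight, and that the losing group dies. If the force of a group is a positive superadditive set function, the same proof shows that in every position it is optimal for one team to send all its survivors.

Three questions remain open. For $1<\gamma<\gamma_0$ we have no formula for the limit in Theorem 3.4(a). For $\gamma=1$ we do not know whether the coach who faces a bold opponent has a unique optimal stake at every ratio other than the threshold. Finally, our results do not cover the intermediate model in which a gladiator's strength is chosen when he enters the arena and is then frozen.

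## References

Anbarci, N., Cingiz, K. and Ismail, M. S. (2022). Proportional resource allocation in dynamic $n$-player Blotto games. arXiv:2010.05087.

Borel, E. (1921). La théorie du jeu et les équations intégrales à noyau symétrique. *C. R. Acad. Sci. Paris* 173, 1304–1308.

Dubins, L. E. and Savage, L. J. (1965). *How to Gamble If You Must.* McGraw-Hill.

Friedman, L. (1958). Game-theory models in the allocation of advertising expenditures. *Oper. Res.* 6, 699–709.

Gross, O. and Wagner, R. (1950). A continuous Colonel Blotto game. RAND Research Memorandum RM-408.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Kaminsky, K. S., Luks, E. M. and Nelson, P. I. (1984). Strategy, nontransitive dominance and the exponential distribution. *Austral. J. Statist.* 26, 111–118.

Klumpp, T., Konrad, K. A. and Solomon, A. (2019). The dynamics of majoritarian Blotto games. *Games Econom. Behav.* 117, 402–419.

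Konrad, K. A. (2018). Budget and effort choice in sequential Colonel Blotto campaigns. *CESifo Econ. Stud.* 64, 555–576.

Pontiggia, L. (2005). Two-person red-and-black with bet-dependent win probabilities. *Adv. Appl. Probab.* 37, 75–89.

Rinott, Y., Scarsini, M. and Yu, Y. (2012). A Colonel Blotto gladiator game. *Math. Oper. Res.* 37, 574–590. Statement numbers refer to arXiv:1205.5788.

Roberson, B. (2006). The Colonel Blotto game. *Econom. Theory* 29, 1–24.

Secchi, P. (1997). Two-person red-and-black stochastic games. *J. Appl. Probab.* 34, 107–126.

Sela, A. and Erez, E. (2013). Dynamic contests with resource constraints. *Soc. Choice Welf.* 41, 863–882.

Storopoli, J. (2026). Sharp tail bounds for adapted sums in terms of their compensators. arXiv:2612.33035.

Tullock, G. (1980). Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*, 97–112. Texas A&M University Press.
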